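\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Snp}{\mathcal{S}_n^+}
\DeclareMathOperator{\tr}{tr}

\title{Memory need not close the relaxation gap of tropical Kraus maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaubert and Stott bound the squared joint spectral radius by an eigenvalue of a tropical Kraus map, computed from a De Bruijn graph and a selection of minimal upper bounds in the L\"owner order. We ask whether the bound becomes exact as the order of the graph grows, and show that in general it does not. For every continuous selection compatible with scalings, orthogonal changes of basis and direct sums, and every $m\geq 2$, we construct an irreducible family of $m$ Euclidean contractions, of joint spectral radius $1$, for which all the eigenvalues at all large orders exceed a constant greater than $1$. For the minimum trace selection, the supremum of these constants over all dimensions is exactly $(1+\sqrt m)/2$, and convergence already fails for four $3\times3$ matrices. These families contain singular matrices. For the minimum volume selection and invertible matrices, the eigenvalues do not depend on the order at all. On the positive side, for irreducible families, the minimum trace bounds converge exponentially fast under a singular value gap condition, and they converge without this condition on a different sequence of graphs.
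\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Hierarchies of bounds for the joint spectral radius}

The growth rate of a switched linear system can be certified by a collection of quadratic forms, one for each possible history of the last $d$ switches. The forms are then indexed by the De Bruijn graph of order $d$, and they are subject to linear matrix inequalities (LMI). This approach, due to Lee and Dullerud~\cite{LD}, is asymptotically exact. Ahmadi, Jungers, Parrilo and Roozbehani~\cite[Section~6]{AJPR} showed that, in dimension $n$, it approximates the joint spectral radius within a factor $n^{1/(2d+2)}$.

Gaubert and Stott~\cite{GS17} proposed to replace the LMI by a non-linear eigenproblem; see also~\cite{Stott}. At each node of the graph, their tropical Kraus map takes a minimal upper bound of the incoming quadratic forms. Such a bound is not unique, so one is selected: the bound of minimum volume in their existence theorem, and the bound of minimum trace in their experiments. The resulting method is much faster. It also has a relaxation gap, which is not estimated in~\cite{GS17} and is compensated in practice by using a larger graph.

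This raises the question of whether a larger graph removes the gap. For nonnegative matrices, there is a commutative version of the method, and Gaubert and Stott proved that it converges, with a factor $n^{1/(d+1)}$, under an irreducibility assumption~\cite[Theorem~7]{GS18}. The introduction of~\cite{GS18} describes the non-commutative approach as convergent too. However, we know of no convergence theorem, and of no counterexample, for the maps obtained by fixing a selection. The numerical evidence is inconclusive. In~\cite[Table~2]{GS17}, the orders $d=2,4,6,8,10$ give the bounds $1.842$, $1.821$, $1.804$, $1.800$, $1.801$, for a true value of $1.78893$.

\subsection{Contribution}

We show that the gap can persist at all large orders. In our main examples, the Euclidean norm is extremal, so the LMI bound is exact already at order $0$. Nevertheless, \emph{every} eigenvalue of the selected map stays away from the squared joint spectral radius. No choice of initialization or of iterative scheme can therefore repair the bound.

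For the minimum trace selection, we give in each dimension $n\geq3$ an explicit family for which there is a single eigenvalue, the same at all orders, and this eigenvalue is too large (Theorem~\ref{th-dim}). A second construction, in higher dimension, works for any number $m\geq2$ of matrices and for every continuous selection compatible with scalings, orthogonal changes of basis and direct sums (Theorem~\ref{th-main}). It determines the worst limiting gap of the minimum trace selection over irreducible families of $m$ matrices for which the Euclidean norm is extremal. This gap is $(1+\sqrt m)/2$, which is also the worst gap at order $0$ (Corollary~\ref{cor-sharp}). Both constructions use singular matrices. For the minimum volume selection and invertible matrices, increasing the order has no effect on the eigenvalues (Theorem~\ref{th-det}).

We also prove two convergence results for the minimum trace selection and irreducible families. All the eigenvalues converge exponentially fast if long products are sufficiently close to rank one (Theorem~\ref{th-gap}). They converge without this assumption if the sliding window of the De Bruijn graph is replaced by consecutive blocks (Proposition~\ref{prop-block}).

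Section~\ref{sec-sys} fixes the notation and Section~\ref{sec-sel} studies selections. Section~\ref{sec-kraus} introduces our main tool, which folds an eigenvector of any order into a single matrix. The counterexamples are in Section~\ref{sec-neg} and the convergence results in Section~\ref{sec-pos}.

\section{SWITCHED SYSTEMS}\label{sec-sys}

Let $\A=(A_\sigma)_{\sigma\in\Sigma}$ be a family of real $n\times n$ matrices, with $\Sigma=\{1,\dots,m\}$ and $n\geq2$. For a word $w=w_1\dots w_k$, of length $|w|=k$, we set $A_w=A_{w_1}\cdots A_{w_k}$. The empty word is $\emptyset$, and $A_\emptyset=I$. We write $|z|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the associated operator norm. The joint spectral radius is
\[
\rho=\rho(\A)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}\;\leq\;\|\A\|:=\max_\sigma\|A_\sigma\|\,.
\]
The family is \emph{irreducible} if its only invariant subspaces are $\{0\}$ and $\R^n$. In that case, Barabanov's theorem~\cite{Bar} shows that $\rho>0$ and that there is an \emph{extremal norm} $\Nn$. After scaling it, we have for some constant $C_0$
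\begin{equation}\label{e-ext}
\Nn(A_\sigma z)\leq\rho\,\Nn(z)\,,\qquad |z|\leq\Nn(z)\leq C_0|z|\qquad(\sigma\in\Sigma,\ z\in\R^n)\,.
\end{equation}
Throughout the paper, $\nu=\min(m,n)$ and $\kappa(k)=(1+\sqrt k)/2$.

\section{SELECTIONS OF MINIMAL UPPER BOUNDS}\label{sec-sel}

We denote by $\Snp$ the cone of positive semidefinite matrices and by $\preceq$ the L\"owner order. A \emph{selection} $\sqcup$ assigns to each finite nonempty subset of $\Snp$, for every $n\geq1$, one of its minimal upper bounds. If the set has a greatest element, every selection returns it. We call a selection \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] $\bigsqcup_a B^\top Q_aB=B^\top(\bigsqcup_aQ_a)B$ when $B$ is a scalar multiple of an orthogonal matrix.
\item[(R2)] $\bigsqcup_a(P_a\oplus Q_a)=(\bigsqcup_aP_a)\oplus(\bigsqcup_aQ_a)$.
\item[(R3)] The map $(Q_1,\dots,Q_m)\mapsto\bigsqcup_aQ_a$ is continuous on $(\Snp)^m$, for all $m,n$.
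\end{enumerate}
By (R1), if a set is invariant under conjugation by an orthogonal matrix $h$, its selected bound commutes with $h$. By (R1) and (R2), if $Q_az=0$ for all $a$, then $(\bigsqcup_aQ_a)z=0$.

The \emph{minimum volume selection} $\sqcup_{\det}$ is considered on positive definite matrices only, and we treat it separately. It returns the unique upper bound of least determinant~\cite[Section~3]{GS17}. By uniqueness, it satisfies the identity in (R1) for every invertible $B$.

The \emph{minimum trace selection} $\sqcup_{\tr}$ returns the upper bound of least trace, and makes sense for arbitrary symmetric matrices $Q_1,\dots,Q_m$. It is classical in quantum detection~\cite{YKL,AM}. By semidefinite duality, an upper bound $X$ has least trace if and only if there are multipliers $M_a$ such that
\begin{equation}\label{e-kkt}
M_a\succeq0\,,\qquad\sum_aM_a=I\,,\qquad M_a(X-Q_a)=0\,.
\end{equation}
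The same multipliers serve for all minimizers, so the minimizer $X=\sum_aM_aQ_a$ is unique. Conditions~\eqref{e-kkt} yield (R1) and (R2). They are closed and the multipliers are bounded, which yields (R3). Thus $\sqcup_{\tr}$ is regular. It also commutes with the addition of a fixed symmetric matrix. For two matrices,
\begin{equation}\label{e-two}
P\sqcup_{\tr}Q=Q+(P-Q)_+\,,
\end{equation}
where $(\cdot)_+$ denotes the positive part.

The next estimate rests on the identity $X^2=\sum_aQ_aM_aQ_a$, which is also familiar in quantum detection~\cite{JRF}.

\begin{lemma}\label{lem-norm}
Let $X$ be the minimum trace upper bound of the symmetric matrices $Q_1,\dots,Q_m$. Then $|Xz|\leq\sqrt\nu\,\max_a|Q_az|$ for all $z\in\R^n$. If every $Q_a$ is positive semidefinite, then $\|X\|\leq\kappa(\nu)\max_a\|Q_a\|$.
\end{lemma}

\begin{proof}
By~\eqref{e-kkt}, $X^2=\sum_aXM_aX=\sum_aQ_aM_aQ_a$, so that $|Xz|^2\leq\sum_a\|M_a\|\,|Q_az|^2$. Since $\|M_a\|\leq\min(1,\tr M_a)$, we have $\sum_a\|M_a\|\leq\nu$. This proves the first claim. If $0\preceq Q_a\preceq I$, we apply it to the matrices $Q_a-I/2$ and obtain $\|X-I/2\|\leq\sqrt\nu/2$. The second claim follows by homogeneity.
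\end{proof}

We now show that every regular selection increases the operator norm on some set. Let $e\in\R^n$ be a unit vector, with $n\geq2$. Let $H$ be a finite group of orthogonal matrices whose space of fixed vectors is $\R e$ and which acts irreducibly on $e^\perp$. A symmetric matrix commuting with $H$ preserves $\R e$ and $e^\perp$, and its eigenspaces are invariant under $H$. Hence it has the form
\[
D(p,q)=p\,ee^\top+q\,(I-ee^\top)\,.
\]
Fix a unit vector $u\perp e$, and let $v=ce+su$, where $c,s>0$ and $c^2+s^2=1$. For $q\geq0$ and $\zeta\in\R$, we have $D(p,q)\succeq\zeta\,h^\top vv^\top h$ for all $h\in H$ if and only if
\begin{equation}\label{e-22}
\begin{pmatrix}p-\zeta c^2&-\zeta cs\\-\zeta cs&q-\zeta s^2\end{pmatrix}\succeq0\,.
\end{equation}
When $\zeta\neq0$, this matrix is positive semidefinite and singular if and only if
\begin{equation}\label{e-r}
p=\zeta c^2+|\zeta|\,cs\,r\,,\qquad q=\zeta s^2+|\zeta|\,cs/r\qquad\text{for some }r>0\,.
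\end{equation}

\begin{lemma}\label{lem-orbit}
For a regular selection, $\bigsqcup_{h\in H}h^\top vv^\top h=D(p,q)$, where $p,q$ are given by~\eqref{e-r} with $\zeta=1$. If $s$ is small enough, then $p>1$. For the selection $\sqcup_{\tr}$, we have $r=\sqrt{n-1}$.
\end{lemma}

\begin{proof}
The selected bound commutes with $H$, so it is some $D(p,q)$. The matrix in~\eqref{e-22} is singular, since otherwise $p$ could be decreased. As $s\to0$, the selected bound tends to $ee^\top$ by (R3). Hence $q<1$ for small $s$, which means that $r>s/c$, and then $p>c^2+s^2=1$. Finally, the trace $p+(n-1)q$ is smallest when $r=\sqrt{n-1}$.
\end{proof}

\section{TROPICAL KRAUS MAPS ON DE BRUIJN GRAPHS}\label{sec-kraus}

\subsection{Definitions}

The De Bruijn graph of order $d$ has the set of nodes $\Sigma^d$. The letter $\sigma$ leads from $w$ to the node $w\cdot\sigma$ obtained by deleting the first letter of $w\sigma$. Given a selection, the tropical Kraus map of~\cite{GS17} sends $X=(X_w)_{w\in\Sigma^d}$ to the collection $T(X)$, where $T_{w'}(X)=\bigsqcup\{A_\sigma^\top X_wA_\sigma: w\cdot\sigma=w'\}$.

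A number $\lambda$ is an \emph{eigenvalue of order $d$} if $T(X)=\lambda X$ for some matrices $X_w\in\Snp$ that are not all zero. For $\sqcup_{\det}$, the $X_w$ are required to be positive definite. For $d\geq1$, the equation reads
\begin{equation}\label{e-eig}
\lambda X_{w\sigma}=\bigsqcup_{a\in\Sigma}A_\sigma^\top X_{aw}A_\sigma\qquad(w\in\Sigma^{d-1},\ \sigma\in\Sigma)\,.
\end{equation}
For $d=0$, it reads $\lambda X_\emptyset=\bigsqcup_\sigma A_\sigma^\top X_\emptyset A_\sigma$. The lower bound in the next lemma is~\cite[Theorem~2]{GS17}.

\begin{lemma}\label{lem-basic}
For a regular selection, there is an eigenvalue of every order. If $\A$ is irreducible, then for every eigenvector the matrix $\sum_wX_w$ is positive definite, and $\lambda\geq\rho^2$. For $\sqcup_{\tr}$, every eigenvalue satisfies $\lambda\leq\kappa(\nu)\|\A\|^2$.
\end{lemma}

\begin{proof}
Existence follows from Brouwer's theorem, applied to the map $X\mapsto X+T(X)$ normalized to total trace $1$. The inequalities $A_\sigma^\top X_wA_\sigma\preceq\lambda X_{w\cdot\sigma}$ show that the common kernel of the $X_w$ is invariant under $\A$. If $\A$ is irreducible, this kernel is zero. Then $\max_w(z^\top X_wz)^{1/2}$ is a norm, which each $A_\sigma$ expands by at most $\sqrt\lambda$, so $\lambda\geq\rho^2$. For the last claim, apply Lemma~\ref{lem-norm} at a node where $\|X_w\|$ is largest.
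\end{proof}

\subsection{Folding an eigenvector}

Let $X$ be an eigenvector of order $d$, with eigenvalue $\lambda>0$. We attach a matrix $Z_\omega$ to every word of length at most $d+1$, by setting
\begin{equation}\label{e-fold}
Z_{w\sigma}=\lambda^{-1}A_\sigma^\top X_wA_\sigma\quad(|w|=d)\,,\qquad
Z_\omega=\bigsqcup_{a\in\Sigma}Z_{a\omega}\quad(|\omega|\leq d)\,.
\end{equation}
The eigenvalue equation says that $Z_w=X_w$ when $|w|=d$. It follows that $Z_\emptyset\succeq X_w$ for all $w$. In particular, $Z_\emptyset$ is positive definite if $\A$ is irreducible.

\begin{lemma}\label{lem-fold}
Let $\sigma$ be a letter such that the selection commutes with the map $Q\mapsto\lambda^{-1}A_\sigma^\top QA_\sigma$. Then $Z_\sigma=\lambda^{-1}A_\sigma^\top Z_\emptyset A_\sigma$.
\end{lemma}

\begin{proof}
We prove that $Z_{\omega\sigma}=\lambda^{-1}A_\sigma^\top Z_\omega A_\sigma$ by downward induction on $|\omega|\leq d$. For $|\omega|=d$, this is~\eqref{e-fold}. For $|\omega|<d$,
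\[
Z_{\omega\sigma}=\bigsqcup_aZ_{a\omega\sigma}=\bigsqcup_a\lambda^{-1}A_\sigma^\top Z_{a\omega}A_\sigma=\lambda^{-1}A_\sigma^\top Z_\omega A_\sigma\,.\qedhere
\]
\end{proof}

Thus, whatever the order and whatever the other letters, such a letter enters the equation $Z_\emptyset=\bigsqcup_\sigma Z_\sigma$ exactly as it enters the equation of order $0$.

\begin{theorem}\label{th-det}
If the matrices $A_\sigma$ are invertible, the set of eigenvalues of order $d$ for the selection $\sqcup_{\det}$ does not depend on $d$. For each such eigenvalue $\lambda$, there is a single positive definite matrix $Y$ such that $A_\sigma^\top YA_\sigma\preceq\lambda Y$ for all $\sigma$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-fold} applies to every letter, so $Y=Z_\emptyset$ satisfies $\lambda Y=\bigsqcup_\sigma A_\sigma^\top YA_\sigma$. Conversely, given a positive definite solution $Y$ of this equation, set $X_w=A_w^\top YA_w$. The right-hand side of~\eqref{e-eig} is then $A_{w\sigma}^\top(\bigsqcup_aA_a^\top YA_a)A_{w\sigma}=\lambda X_{w\sigma}$.
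\end{proof}

For invertible matrices, the minimum volume selection therefore never improves on the best common quadratic Lyapunov function.

\section{PERSISTENCE OF THE RELAXATION GAP}\label{sec-neg}

Both constructions combine orthogonal matrices, which amplify the anisotropy of the folded matrix, with a rank one map, which prevents this matrix from being isotropic.

\subsection{Families of a given dimension}

Let $n\geq3$, and set $k=n-1$ and
\[
K=\frac{n}{2\sqrt{n-1}}>1\,.
\]
Take $e$, $H$ and $v=ce+su$ as in Section~\ref{sec-sel}, with $c^2-s^2=1/K$. Then $2cs=(k-1)/(k+1)$, and
\begin{equation}\label{e-K}
c^2-s^2+cs\Big(\sqrt k-\frac1{\sqrt k}\Big)=\frac{4k+(k-1)^2}{2\sqrt k\,(k+1)}=K\,.
\end{equation}
One may take for $H$ the group of permutation matrices, with $e$ proportional to $(1,\dots,1)$. For $n=3$, the three rotations about $e$ by multiples of $2\pi/3$ suffice. Let $U$ be an orthogonal matrix such that $U^\top e=v$.

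\begin{theorem}\label{th-dim}
Let $K^{-1/2}<\theta<1$. The family
\[
\A=\{ee^\top\}\cup\{\theta Uh: h\in H\}
\]
is irreducible and satisfies $\rho(\A)=\|\A\|=1$. For the selection $\sqcup_{\tr}$ and every $d\geq0$, the only eigenvalue of order $d$ is $\theta^2K>1$.
\end{theorem}

\begin{proof}
The matrices are contractions and $ee^\top$ has the eigenvalue $1$, so $\rho=\|\A\|=1$. An invariant subspace is invariant under $U$ and $H$. Its orthogonal projector commutes with $H$, so it is one of $\{0\}$, $\R e$, $e^\perp$, $\R^n$. As $U$ preserves neither $\R e$ nor $e^\perp$, the family is irreducible.

By Lemma~\ref{lem-basic}, eigenvalues of order $d$ exist and are at least $1$. Let $\lambda$ be one of them, and set $\mu=\lambda/\theta^2>1$. We fold an associated eigenvector and put $Y=Z_\emptyset$. If $\sigma$ is the letter of $ee^\top$, all the matrices $Z_{w\sigma}$ with $|w|=d$ are multiples of $ee^\top$. Hence $Z_\sigma=t\,ee^\top$, where
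\begin{equation}\label{e-t}
t=\lambda^{-1}\max_we^\top X_we\leq\lambda^{-1}e^\top Ye\,.
\end{equation}
Lemma~\ref{lem-fold} applies to the other letters, and gives
\[
\mu Y=\bigsqcup\Big(\{\mu t\,ee^\top\}\cup\{h^\top U^\top YUh:h\in H\}\Big)\,.
\]
The set on the right is invariant under conjugation by $H$. Therefore $Y=bI+\zeta\,ee^\top$, and $b>0$ since $Y$ is positive definite. Write $\mu Y-bI=D(p,q)$, so that
\[
q=(\mu-1)b>0\,,\qquad p-q=\mu\zeta\,.
\]
Subtracting $bI$, we see that $D(p,q)$ is the minimum trace upper bound of $\mu t\,ee^\top-bI$ and of the matrices $\zeta\,h^\top vv^\top h$. In particular, $(p,q)$ minimizes $p+kq$ under the constraints $q>0$, $p\geq\mu t-b$ and~\eqref{e-22}.

If $\zeta=0$, or if the matrix in~\eqref{e-22} is nonsingular, then $q$ can be decreased. Hence $\zeta\neq0$ and~\eqref{e-r} holds. A small increase of $r$ preserves the constraints, and the derivative of $p+kq$ with respect to $r$ is $|\zeta|cs(1-k/r^2)$. It follows that $r\geq\sqrt k>1$. The relation $p-q=\mu\zeta$ becomes
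\[
(\mu-c^2+s^2)\,\zeta=|\zeta|\,cs\,(r-1/r)\,.
\]
Since $\mu>1$, this forces $\zeta>0$. Then $\mu=c^2-s^2+cs(r-1/r)\geq K$, by~\eqref{e-K}.

We now know that $\lambda\geq\theta^2K>1$. By~\eqref{e-t}, $p=\mu\,e^\top Ye-b>\mu t-b$, so a small decrease of $r$ also preserves the constraints. Hence $r=\sqrt k$ and $\mu=K$.
\end{proof}

\begin{remark}\label{rem-inv}
Two weaker statements hold for invertible matrices. First, the orthogonal family $\{Uh:h\in H\}$ has the eigenvalue $K$ at every order, in addition to the eigenvalue $1$. Indeed, Lemma~\ref{lem-orbit} and~\eqref{e-K} show that $Y=bI+ee^\top$, with $b=(s^2+cs/\sqrt k)/(K-1)$, is an eigenvector of order $0$. It lifts to every order as in the proof of Theorem~\ref{th-det}.

Second, fix $d$. By (R3) and the compactness of the set of normalized $X$, all the eigenvalues of order $d$ remain close to $\theta^2K$ under small perturbations of the family of Theorem~\ref{th-dim}. So, even for invertible irreducible families, the relative error has no bound depending only on $n,m,d$ and tending to $0$ as $d\to\infty$. The same continuity argument applies to the regularization by $\varepsilon I$ used in~\cite{GS17}, when $\varepsilon\to0$ with $d$ fixed.
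\end{remark}

\subsection{Families with a given number of matrices}

Theorem~\ref{th-dim} needs at least four matrices, whereas the closed formula~\eqref{e-two} concerns pairs. We now treat every $m\geq2$ and every regular selection.

In $\R^m$, let $e$ and $u$ be the unit vectors in the directions $(1,\dots,1)$ and $(m-1,-1,\dots,-1)$, and let $h$ be the cyclic shift of the coordinates. For $v=ce+su$, the $m$ vectors $h^{-\sigma}v$ form the orbit of $v$ under the group of all permutation matrices. Define
\[
\Gamma_m(\sqcup)=\sup\Big\{e^\top\Big(\bigsqcup_{\sigma\in\Sigma}h^{-\sigma}vv^\top h^\sigma\Big)e\;:\;c,s>0,\ c^2+s^2=1\Big\}\,.
\]
By Lemma~\ref{lem-orbit}, $\Gamma_m(\sqcup)>1$ for every regular selection, and
\begin{equation}\label{e-gamma}
\Gamma_m(\sqcup_{\tr})=\max_{c^2+s^2=1}\big(c^2+\sqrt{m-1}\,cs\big)=\kappa(m)\,.
\end{equation}

\begin{theorem}\label{th-main}
Let $\sqcup$ be a regular selection, let $m\geq2$, and let $1<\gamma<\Gamma_m(\sqcup)$. There are an integer $L$ and an irreducible family $\A$ of $m$ matrices, in some dimension, such that $\rho(\A)=\|\A\|=1$ and every eigenvalue of every order $d\geq L$ is greater than $\gamma$.
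\end{theorem}

The matrices run through a cycle of $L$ phases. Most phases apply the amplification of Lemma~\ref{lem-orbit}, each with its own copy of $e^\perp$. A few phases serve to synchronize the cycle, and one contains the rank one map. Cyclic block encodings are standard for the joint spectral radius~\cite{TB}, and the synchronization by differences comes from coding theory~\cite{Lev}.

\begin{proof}
\emph{Step 1: the constants.} Choose $\gamma_1>\gamma$ and $v$ such that the quantity defining $\Gamma_m(\sqcup)$ exceeds $\gamma_1$. Let $U$ be an orthogonal matrix with $U^\top e=v$, and set
\[
\Phi(Q)=\bigsqcup_{\sigma\in\Sigma}(Uh^\sigma)^\top Q\,(Uh^\sigma)\qquad(Q\in\mathcal S_m^+)\,.
\]
The map $\Phi$ is continuous and positively homogeneous, and $e^\top\Phi(ee^\top)e>\gamma_1$. So there are $R\geq1$ and $0<\eta<1$ such that, in the decomposition $\R^m=\R e\oplus e^\perp$,
\begin{equation}\label{e-phi}
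\|\Phi(Q)\|\leq R\|Q\|\,,\qquad e^\top\Phi(x\oplus W)e\geq\gamma_1x\quad\text{whenever }\|W\|\leq\eta x\,.
\end{equation}
Set $\theta=\sqrt{\eta/R}<1$. For an integer $\ell\geq3$, let $L=\ell^2+1$ and $N=\ell^2-2\ell$. We take $\ell$ so large that
\begin{equation}\label{e-L}
\theta^2\gamma_1^N>\gamma^L\,.
\end{equation}

\emph{Step 2: the family.} A \emph{phase} is a residue modulo $L$. Consider the sets of phases
\[
F_1=\{2,\dots,\ell+1\}\,,\qquad F_2=\{1-j\ell:0\leq j<\ell\}\,.
\]
The differences $f_1-f_2$, with $f_1\in F_1$ and $f_2\in F_2$, are exactly the nonzero residues. The two sets are disjoint and do not contain $0$. Let $i_1<\dots<i_N$ be the remaining phases in $\{1,\dots,L-1\}$.

Let $V=\R e\oplus E_1\oplus\dots\oplus E_N$ be an orthogonal sum, in which each $E_j$ is a copy of $e^\perp\subset\R^m$. Let $U_j$ and $h_j$ act as $U$ and $h$ on $\R e\oplus E_j$, and as the identity on the other summands. Since $h$ fixes $e$, the matrix $h_j$ commutes with $ee^\top$, and with $U_{j'}$ and $h_{j'}$ for $j'\neq j$. The orthogonal projector onto $E_j$ is $I-m^{-1}\sum_\sigma h_j^\sigma$. Put $O=U_1\cdots U_N$, and define operators on $V$ by
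\[
B_{i,\sigma}=\begin{cases}
U_jh_j^\sigma&\text{if }i=i_j,\\
I&\text{if }i\in F_1,\ \sigma=1,\text{ or if }i\in F_2,\ \sigma=2,\\
0&\text{if }i\in F_1,\ \sigma\neq1,\text{ or if }i\in F_2,\ \sigma\neq2,\\
\theta I&\text{if }i=0,\ \sigma\neq2,\\
O^\top ee^\top&\text{if }i=0,\ \sigma=2.
\end{cases}
\]
The matrix $A_\sigma$ acts on the orthogonal sum of $L$ copies of $V$, called \emph{blocks} and indexed by the phases, by $(A_\sigma z)_{i-1}=B_{i,\sigma}z_i$. It is a contraction. For a word $w$ of length $d$, the matrix $A_w$ maps block $i$ to block $i-d$ by the product
\begin{equation}\label{e-prod}
B_{i-d+1,w_1}\cdots B_{i-1,w_{d-1}}B_{i,w_d}\,.
\end{equation}

We claim that \emph{if $d\geq L$, then $A_w$ vanishes on all blocks except at most one}. Suppose that it is nonzero on two blocks $i\neq i'$. Write $i-i'=f_1-f_2$ with $f_1\in F_1$ and $f_2\in F_2$, and choose $0\leq t<L$ such that $i-t=f_1$ modulo $L$. Then $i'-t=f_2$. By~\eqref{e-prod}, the letter $w_{d-t}$ must be equal both to $1$ and to $2$, which is absurd.

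\emph{Step 3: joint spectral radius and irreducibility.} Consider the words of length $L$ with the letter $1$ at the positions in $F_1$ and the letter $2$ at the positions in $F_2$. With the letter $m$ at all the positions $i_j$, they act on block $0$ as $\theta O$ or as $ee^\top$, according to their last letter. Changing the letter at one position $i_j$ to $1$ turns $\theta O$ into $\theta Oh_j$. Since $ee^\top$ occurs, $\rho(\A)=\|\A\|=1$.

Let $G\neq\{0\}$ be an invariant subspace, and let $G_0\subseteq V$ be its intersection with block $0$. Take $z\in G$ and $0\leq i<L$ with $z_i\neq0$. At every phase, some letter gives an invertible operator. So there is a word $w$ of length $L+i$ for which~\eqref{e-prod} is invertible. By the claim of Step~2, $A_wz$ is a nonzero vector of $G_0$.

The subspace $G_0$ is invariant under $ee^\top$ and under the orthogonal group generated by $O$ and the $h_j$. The same holds for its orthogonal complement in $V$. Invariance under $ee^\top$ implies that one of these two subspaces contains $e$. That subspace also contains
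\[
O^\top e=c^Ne+\sum_{j=1}^Nc^{j-1}s\,u_j\,,
\]
where $u_j$ is the copy of $u$ in $E_j$. Projecting onto $E_j$, we see that it contains $u_j$, and hence the vectors $h_j^\sigma u_j$, which span $E_j$. So it is equal to $V$. As $G_0\neq\{0\}$, we get $G_0=V$. Applying invertible operators $B_{i,\sigma}$ around the cycle, we conclude that $G$ contains every block.

\emph{Step 4: folding.} Let $X$ be an eigenvector of order $d\geq L$. Its eigenvalue satisfies $\lambda\geq1$, by Lemma~\ref{lem-basic}.

We first show that, for $|\omega|\leq d$, if $A_\omega z=0$ then $X_wz=0$ for every node $w$ ending with $\omega$. This is trivial for $\omega=\emptyset$. Suppose that it holds for a word $\omega$ of length less than $d$, and let $A_{\omega\sigma}z=0$. At a node ending with $\omega\sigma$, the induction hypothesis, applied to $A_\sigma z$, shows that all the matrices on the right of~\eqref{e-eig} vanish on $z$. So does their selected bound, which completes the induction.

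In particular, $\ker A_w\subseteq\ker X_w$. By the claim of Step~2, each $X_w$ is supported on a single diagonal block. By (R2), all the matrices $Z_\omega$ of~\eqref{e-fold} are then block diagonal, and the selection acts on them block by block. Denote their diagonal blocks by $[Z_\omega]_i$.

If $(i,\sigma)\neq(0,2)$, then $B_{i,\sigma}$ is a scalar multiple of an orthogonal matrix. The induction of Lemma~\ref{lem-fold}, carried out in block $i$, gives
\[
\lambda[Z_\sigma]_i=B_{i,\sigma}^\top[Z_\emptyset]_{i-1}B_{i,\sigma}\,.
\]
The blocks $[Z_{w2}]_0$ with $|w|=d$ are nonnegative multiples of $ee^\top$, and hence so is $[Z_2]_0$. Set $Y_i=\lambda^i[Z_\emptyset]_i$ for $0\leq i<L$. These matrices are positive definite, and for some $t\geq0$ they satisfy
\begin{equation}\label{e-cycle}
Y_i=\bigsqcup_\sigma B_{i,\sigma}^\top Y_{i-1}B_{i,\sigma}\quad(1\leq i<L)\,,\qquad
\lambda^LY_0=(\theta^2Y_{L-1})\sqcup(t\,ee^\top)\,.
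\end{equation}
Note that $Y_i=Y_{i-1}$ when $i\in F_1\cup F_2$.

\emph{Step 5: amplification.} At the phase $i_j$, the set in~\eqref{e-cycle} is invariant under conjugation by $h_j$, so $Y_{i_j}$ commutes with $h_j$. At every other phase, including $0$, equation~\eqref{e-cycle} preserves the property of commuting with $h_j$. Going around the cycle, we find that every $Y_i$ commutes with every $h_j$. Hence every $Y_i$ is block diagonal in the decomposition $V=\R e\oplus E_1\oplus\dots\oplus E_N$.

Write $Y_0=x_0\oplus W_1\oplus\dots\oplus W_N$. By (R1) and (R2), the phase $i_j$ changes only the components on $\R e$ and $E_j$. So there are positive numbers $x_j$ and matrices $W_j'$ such that
\[
x_j\oplus W_j'=\Phi(x_{j-1}\oplus W_j)\,,\qquad Y_{L-1}=x_N\oplus W_1'\oplus\dots\oplus W_N'\,.
\]
By (R2), the last equation of~\eqref{e-cycle} splits into
\[
\lambda^Lx_0=\max(\theta^2x_N,t)\,,\qquad\lambda^LW_j=\theta^2W_j'\,.
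\]
Using $\lambda\geq1$ and the first inequality of~\eqref{e-phi}, we obtain
\[
\|W_j\|\leq\theta^2\|W_j'\|\leq\eta\max(x_{j-1},\|W_j\|)\,.
\]
Since $\eta<1$, this implies $\|W_j\|\leq\eta x_{j-1}$. The second inequality of~\eqref{e-phi} then gives $x_j\geq\gamma_1x_{j-1}$ for all $j$. Therefore $\lambda^Lx_0\geq\theta^2\gamma_1^Nx_0$, and $\lambda>\gamma$ by~\eqref{e-L}.
\end{proof}

Combining Theorems~\ref{th-dim} and~\ref{th-main} with~\eqref{e-gamma} and the upper bound of Lemma~\ref{lem-basic}, we obtain the worst case for the minimum trace selection.

\begin{corollary}\label{cor-sharp}
Let $\lambda_d(\A)$ be the smallest eigenvalue of order $d$ for $\sqcup_{\tr}$, and consider irreducible families such that $\rho(\A)=\|\A\|=1$. Over the families of $m\geq2$ matrices, in any dimension,
\[
\sup_\A\ \liminf_{d\to\infty}\lambda_d(\A)=\frac{1+\sqrt m}{2}\,.
\]
Over the families in dimension $n\geq3$, with any number of matrices, this supremum lies between $n/(2\sqrt{n-1})$ and $(1+\sqrt n)/2$.
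\end{corollary}

The value $\kappa(m)$ is also the worst case at order $0$. Take $v$ attaining the maximum in~\eqref{e-gamma}, and let $A_\sigma=ev^\top h^\sigma$ on $\R^m$. Then $\sqcup_{\tr}\{A_\sigma^\top XA_\sigma\}=(e^\top Xe)\,D(\kappa(m),q)$, with $q$ as in Lemma~\ref{lem-orbit}, so these contractions attain the bound of Lemma~\ref{lem-basic}. Within the class of Corollary~\ref{cor-sharp}, the bound is approached by the families of Theorem~\ref{th-main}. Indeed, their map of order $0$ preserves block diagonal matrices, so Brouwer's theorem gives it a block diagonal eigenvector. This eigenvector satisfies~\eqref{e-cycle}, and Step~5 applies to it.

\section{CONVERGENCE RESULTS}\label{sec-pos}

\subsection{Families with a singular value gap}

The counterexamples have many long products that are far from rank one. We show that some such property is necessary. Let $s_2(\cdot)$ denote the second largest singular value, and set
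\[
\pi(w)=\prod_i\|A_{w_i}\|\,,\qquad\beta_d=\max_{|w|=d}\pi(w)\,s_2(A_w)\,,\qquad\beta=\limsup_{d\to\infty}\beta_d^{1/d}\,.
\]

\begin{theorem}\label{th-gap}
Let $\A$ be irreducible, and let $C_0$ be as in~\eqref{e-ext}. For the selection $\sqcup_{\tr}$, every eigenvalue $\lambda$ of order $d\geq1$ satisfies
\[
0\leq1-\frac{\rho^2}{\lambda}\leq4nC_0^2\Big(\frac{\sqrt\nu}{\lambda}\Big)^d\beta_d\,.
\]
Consequently, every limit point of eigenvalues, as $d\to\infty$, is at most $\max(\rho^2,\sqrt\nu\,\beta)$. If $\sqrt\nu\,\beta<\rho^2$, all the eigenvalues converge to $\rho^2$ exponentially fast.
\end{theorem}

\begin{proof}
Normalize the eigenvector by $\max_w\|X_w\|=1$. Lemma~\ref{lem-norm} and~\eqref{e-eig} give
\[
|X_{w\sigma}z|\leq(\sqrt\nu/\lambda)\,\|A_\sigma\|\max_a|X_{aw}A_\sigma z|\qquad(|w|=d-1)\,.
\]
By induction on $|\omega|\leq d$, every node $w$ ending with $\omega$ satisfies
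\begin{equation}\label{e-ind}
|X_wz|\leq(\sqrt\nu/\lambda)^{|\omega|}\,\pi(\omega)\,|A_\omega z|\,.
\end{equation}

Fix a node $w=\omega\sigma$. The matrix $X_w$ is the minimum trace upper bound of the matrices $Q_a=\lambda^{-1}A_\sigma^\top X_{a\omega}A_\sigma$. By~\eqref{e-ind}, $|Q_az|\leq(\sqrt\nu/\lambda)^d\pi(w)|A_wz|$. Set $\delta=(\sqrt\nu/\lambda)^d\beta_d$, and let $\xi$ be a unit right singular vector of $A_w$ for its largest singular value. Then $|Q_az|\leq\delta|z|$ for $z\perp\xi$. Since $Q_a$ is symmetric, it follows that
\[
\|Q_a-q_a\xi\xi^\top\|\leq2\delta\,,\qquad\text{where }q_a=\xi^\top Q_a\xi\,.
\]
Choose $a$ for which $q_a$ is largest. Then $Q_a+4\delta I$ is an upper bound of $Q_1,\dots,Q_m$. So the positive semidefinite matrix $X_w-Q_a$ has trace at most $4n\delta$, and $X_w\preceq Q_a+4n\delta I$.

Let $\chi$ be the least constant such that $z^\top X_wz\leq\chi\,\Nn(z)^2$ for all $w$ and $z$. The normalization gives $\chi\geq C_0^{-2}$. The previous inequality and~\eqref{e-ext} give $\chi\leq\chi\rho^2/\lambda+4n\delta$. This proves the estimate, and the other assertions follow from it.
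\end{proof}

The threshold $\sqrt\nu\,\beta$ cannot be halved. Indeed, the family of Theorem~\ref{th-dim} has $\beta=\theta^2$, and its eigenvalue $\theta^2K$ exceeds both $\rho^2$ and $\sqrt\nu\,\beta/2$.

\begin{remark}
The product of the two largest singular values is submultiplicative, so $\beta\leq\max_\sigma\|A_\sigma\|^{3/2}s_2(A_\sigma)^{1/2}$. This separates the two selections of~\cite{GS17} on an open set. Consider the invertible pairs close to the following irreducible pair, a form of an example of Ando and Shih~\cite{AS}:
\[
A_1=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\0&-1\end{pmatrix}.
\]
Their joint spectral radius is close to $1$, as one sees from the spectral radius of $A_1$ and from the sup-norm, and $\beta$ is close to $0$. So the minimum trace eigenvalues converge exponentially fast. On the other hand, if $A_\sigma^\top YA_\sigma\preceq\lambda Y$ for $\sigma=1,2$, then adding the $(\sigma,\sigma)$ entries gives $(2-o(1))\tr Y\leq\lambda\tr Y$, where $o(1)$ tends to $0$ with the perturbation. By Theorem~\ref{th-det}, the minimum volume eigenvalues are at least $2-o(1)$ at every order.
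\end{remark}

\subsection{A convergent sequence of graphs}

The \emph{block graph} of order $d$ has for nodes the words of length at most $d$. We set $w\cdot\sigma=w\sigma$ if $|w|<d$, and $w\cdot\sigma=\emptyset$ if $|w|=d$. Only the node $\emptyset$ has several incoming edges. There, we merge the incoming matrices one at a time by~\eqref{e-two}, in a fixed order, as is done in the implementation of~\cite{GS17}. One evaluation of the resulting map takes $m^{d+1}-1$ binary merges, against $m^{d+1}-m^d$ on the De Bruijn graph.

\begin{proposition}\label{prop-block}
Let $\A$ be irreducible. On the block graph of order $d$, this map has an eigenvalue, and every eigenvalue satisfies
\[
\rho^2\leq\lambda\leq\big((1+\sqrt n)\,C_0^2\big)^{1/(d+1)}\rho^2\,.
\]
\end{proposition}

\begin{proof}
Existence and the lower bound are proved as in Lemma~\ref{lem-basic}. For the upper bound, we use the standard Fej\'er monotonicity of projections. By~\eqref{e-two}, $P\sqcup_{\tr}Q$ is the projection of $P$, in the Frobenius norm, onto the convex set $\{Z:Z\succeq Q\}$. If the matrices being merged lie between $0$ and $rI$, all these convex sets contain $rI$. So the Frobenius distance to $rI$, initially at most $r\sqrt n$, never increases. The result therefore has operator norm at most $(1+\sqrt n)r$.

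An eigenvector satisfies $X_w=\lambda^{-|w|}A_w^\top X_\emptyset A_w$. Hence $X_\emptyset\neq0$, and $\lambda^{d+1}X_\emptyset$ is obtained by merging the matrices $A_w^\top X_\emptyset A_w$ with $|w|=d+1$. By~\eqref{e-ext}, their norms are at most $C_0^2\rho^{2(d+1)}\|X_\emptyset\|$, and the bound follows.
\end{proof}

\section{CONCLUDING REMARKS}

We showed that the convergence of the De Bruijn hierarchy, which holds for LMI and for the commutative version of the method, is lost in general when a regular selection of minimal upper bounds is fixed. For the minimum trace selection, and for $m$ matrices whose Euclidean norm is extremal, memory does not improve the worst case gap.

These results have several limitations. The families in which all the eigenvalues of a regular selection stay too large contain singular matrices. For invertible families and the minimum trace selection, we only have Remark~\ref{rem-inv}, and we do not know whether the smallest eigenvalue converges. We also leave open the case of dimension $2$, and that of the particular pair tested in~\cite[Table~2]{GS17}. The estimate of Proposition~\ref{prop-block} establishes convergence, but it is no better than the bound given by the norms of the products of length $d+1$.

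Finally, Theorem~\ref{th-main} does not cover selections that depend on the node or on the family, such as the adaptive ones envisaged in~\cite{GS17}. Nor does it cover selections that never increase the operator norm, which can be computed by the algorithm of~\cite{HJPW} and which, by Lemma~\ref{lem-orbit}, cannot be regular. Whether one of the latter gives a convergent hierarchy for all irreducible families remains to be determined.

\end{document}
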